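# The cost of perturbation order in mixed precision Runge–Kutta methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed precision Runge–Kutta methods solve their implicit stages in low precision and damp the resulting errors with explicit high precision evaluations. With Grant's corrections, an $s$-stage method reaches a perturbation error $O(\epsilon\Delta t^m)$ using $ms$ such evaluations. We study how far this count can be lowered, for arbitrary nonsmooth perturbations and in the limit $\Delta t\to0$. We construct corrections for the $s$-stage Gauss method that use $O(s\log(m+1)+m\sqrt s)$ evaluations. We prove a matching barrier: every implementation of an algebraically stable method of order $p$ needs $\Omega(p\log(m+1)+m\sqrt p)$ explicit high precision evaluations, however much low precision work it does. Without the stability assumption, and for $3\le m\le p$, the barrier still holds with its first term divided by $\log\log m$.

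## 1. Introduction

Let $u'=F(u)$ be a system of ordinary differential equations with $F$ smooth. In the additive framework of Grant [1], a step of size $h=\Delta t$ from $u$ to $u^+$ reads

$$
\begin{aligned}
y^{(i)}&=u+h\sum_j A_{ij}F(y^{(j)})+h\sum_j A^\epsilon_{ij}\big(F(y^{(j)})+\eta_j\big),\\
u^{+}&=u+h\sum_j b_{j}F(y^{(j)})+h\sum_j b^\epsilon_{j}\big(F(y^{(j)})+\eta_j\big).
\end{aligned}\tag{1.1}
$$

Here $F(y^{(j)})+\eta_j$ is the low precision value of $F$. Rounding errors are not smooth, so we allow any errors with $\|\eta_j\|\le\epsilon$. When the stage values are distinct, this is the same as allowing any low precision function within $\epsilon$ of $F$. High precision operations are treated as exact.

We call (1.1) a *mixed precision method* if $A$ is strictly lower triangular, so that the high precision part is explicit, as in [1]. The matrix $A^\epsilon$ and the number of stages are unrestricted. Stage $j$ is a *high precision stage* if $b_j\ne0$ or column $j$ of $A$ is nonzero. The number $k$ of these stages is our measure of cost.

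Put $\tilde A=A+A^\epsilon$ and $\tilde b=b+b^\epsilon$. We use the following terms.

* The method has *order $p\ge1$* if $(\tilde A,\tilde b)$ has order at least $p$.
* It has *perturbation order $m\ge1$* if, for every smooth $F$ in any dimension and every $u$,
$$u^+(\eta)-u^+(0)=O(\epsilon h^{m+1})$$
uniformly for small $h$ and $\epsilon$. As in [1], this includes the terms in $\epsilon^2,\epsilon^3,\dots$, and it corresponds to a global error $O(h^p)+O(\epsilon h^m)$.
* It *implements* a Runge–Kutta method $(\bar A,\bar b)$ if $u^+(0)$ equals the result of that method for every smooth $F$ and all small $h$.

Grant's corrections gain one perturbation order for each pass through the stages, which gives $k=ms$ for an $s$-stage method [1, 2]. Their stability and performance were studied in [2, 3]. Later work introduced a stabilizing matrix into the corrections [4] and designed methods for smooth perturbations [5]. Explicit stabilized methods of orders one and two, with one and two high precision evaluations, appear in [6]. To our knowledge, the dependence of the least possible $k$ on $p$ and $m$ has not been determined. We prove the following, with absolute implied constants and an absolute constant $\kappa>0$.

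**Theorem 1.** *For all $s,m\ge1$, the $s$-stage Gauss method has a mixed precision implementation of perturbation order $m$ with*
$$k=O\big(s\log(m+1)+m\sqrt s\big).$$
*If $m\le\sqrt s$, one can take $k\le\big(2\lceil\log_2(m+1)\rceil-1\big)\big(s+O((ms)^{2/3})\big)$.*

Recall that $(\bar A,\bar b)$ is *algebraically stable* if $\bar b\ge0$ and the matrix $(\bar b_i\bar A_{ij}+\bar b_j\bar A_{ji}-\bar b_i\bar b_j)$ is positive semidefinite. This class contains the Gauss, Radau IIA and Lobatto IIIC methods [16], and all three methods that are corrected in [1].

**Theorem 2.** *If a mixed precision method of perturbation order $m$ implements an algebraically stable method of order $p$, then*
$$k\ge\kappa\big(p\log(m+1)+m\sqrt p\big).$$

**Theorem 3.** *Every mixed precision method of order $p$ and perturbation order $m$, with $3\le m\le p$, satisfies*
$$k\ge\kappa\Big(p\,\frac{\log m}{\log\log m}+m\sqrt p\Big).$$

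The Gauss method has order $2s$. The optimal cost among algebraically stable methods is therefore $\Theta(p\log(m+1)+m\sqrt p)$ for all $p$ and $m$. For $3\le m\le p$, giving up stability and designing a new method saves at most a factor $O(\log\log m)$.

Our construction is a form of deferred correction [7]. Sweeps that gain more than one order appear in [8, 9], and order doubling by Newton's method is familiar from power series computation [10]. Our lower bounds belong to the tradition of Butcher's barriers [11] and count dimensions of subspaces of stage vectors, as is done for weak stage order in [12]. We also borrow the transform used to prove linear versions of Kneser's addition theorem [13, 14].

Section 2 explains the two mechanisms behind these results on a simple example. Section 3 expresses the order conditions in terms of subspaces and proves Theorems 2 and 3. Section 4 constructs the methods of Theorem 1.

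## 2. Motivating example: correcting the implicit midpoint rule

The corrected midpoint rule of [1] is

$$
y_{[0]}=u+\tfrac h2\big(F(y_{[0]})+\eta\big),\qquad
y_{[j]}=u+\tfrac h2F(y_{[j-1]}),\qquad
u^+=u+hF(y_{[m-1]}).
$$

It has perturbation order $m$ and cost $k=m$. Take $u=0$ and $F(0)=0$, so that the stages consist entirely of error. For $F(y)=\lambda y$, their sizes are
$$\epsilon h,\quad \epsilon h^2,\quad \epsilon h^3,\quad\dots$$
For $F(y)=y^2$, they are
$$\epsilon h,\quad \epsilon^2h^3,\quad \epsilon^4h^7,\quad\dots$$

The slow gain of one order per correction thus comes from the linear propagation of the error. For the midpoint rule this cannot be avoided: Lemma 5 shows that $k=m$ is optimal.

With many stages there is more freedom. We will cancel about $\sqrt s$ orders of the linear propagation with $O(s)$ evaluations. The orders $1,3,7,\dots$ then appear for every $F$, until they reach about $\sqrt s$, and each further sweep adds about $\sqrt s$. The next section shows that the cost of both phases is necessary up to a constant factor.

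## 3. A general framework for counting high precision evaluations

Fix a mixed precision method of order $p$ and perturbation order $m$. We restrict stage vectors to the high precision stages, kept in their original order. From now on $A$ denotes the resulting strictly lower triangular $k\times k$ matrix, and $b\in\mathbb R^k$. Products of vectors are componentwise, and $e$ is the vector of ones.

Let $c$ be the restriction of $\tilde Ae$, and let $W\subset\mathbb R^k$ be the restriction of the range of $A^\epsilon$. If $x$ is a full stage vector with restriction $\hat x$, then

$$\widehat{\tilde Ax}\in A\hat x+W.\tag{3.1}$$

### 3.1. Perturbation and consistency conditions as subspaces

Form *monomials* from $e$ and the vectors of $W$ by taking products and applying $A$. The *weight* of a monomial is the number of occurrences of $A$ plus the number of occurrences of vectors of $W$. Let $N_n$ be the span of the monomials of weight at most $n$ that contain at least one vector of $W$. These spaces increase with $n$, and $N_1=W$. Since $c\in Ae+W$,

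$$N_nN_j\subset N_{n+j},\qquad AN_n\subset N_{n+1},\qquad cN_n\subset N_{n+1}.\tag{3.2}$$

**Lemma 4.** *We have $b^\epsilon=0$, and $b^Tx=0$ for every $x\in N_{m-1}$.*

*Proof.* The choice $F=0$ gives $b^\epsilon=0$.

Let $x$ be a monomial of weight $n\le m-1$ with $\nu\ge1$ occurrences of vectors of $W$. It is a product of factors of the form $w\in W$ or $Ax'$, with $e$ regarded as the empty product. Introduce a scalar unknown for each occurrence of a factor, at every depth, and one further unknown $z_0$. All start at zero. Their differential equations are as follows.

* The unknown of a factor $w$ has derivative zero.
* The unknown of a factor $Ax'$ has as derivative the product of the unknowns of the factors of $x'$.
* The derivative of $z_0$ is the product of the unknowns of the factors of $x$.

This system is triangular, so the stage equations have a unique solution, which is polynomial in $h$ and $\eta$. The coefficients of $h^0,\dots,h^m$ in $u^+(\eta)-u^+(0)$ vanish for small $\eta$, hence identically. The difference is therefore $O(h^{m+1})$ for every bounded $\eta$, even one that depends on $h$.

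Now prescribe the low precision values $F(y^{(j)})+\eta_j$. In the component of a factor $w=\widehat{A^\epsilon\omega}$, make them $\lambda\omega_j$. In all other components, make them zero. The high precision part is explicit, so this determines the stages and a bounded $\eta$. Induction on the factors gives $z_0^+=\lambda^\nu h^{n+1}b^Tx$. Comparing $\lambda=1$ with $\lambda=0$ yields $b^Tx=0$. ∎

For the consistency conditions, call $\varphi$ an *expression* if it is built from $1$ by linear combinations, products and a formal linear operator $\mathsf I$. Its weight is the largest number of symbols $\mathsf I$ in one term. Substituting
$$(Vf)(t)=\int_0^tf(\tau)\,d\tau$$
for $\mathsf I$ gives a polynomial $\varphi[V]$. Substituting a Butcher matrix gives a stage vector $\varphi[\tilde A]$ or $\varphi[\bar A]$. Let $\hat\varphi\in\mathbb R^k$ be the restriction of $\varphi[\tilde A]$.

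Since $b^\epsilon=0$, Butcher's order conditions [15, §II.2] state that

$$b^T\hat\varphi=\int_0^1\varphi[V]\,dt\qquad\text{if }\varphi\text{ has weight at most }p-1.\tag{3.3}$$

If the method implements $(\bar A,\bar b)$, the two methods have the same elementary weights, so

$$b^T\hat\varphi=\bar b^T\varphi[\bar A]\qquad\text{for all }\varphi.\tag{3.4}$$

For a polynomial $f$, the expression $\varphi_f=f(\mathsf I1)$ satisfies $\varphi_f[V]=f$ and $\hat\varphi_f=f(c)$. We first record two elementary bounds.

**Lemma 5.** *We always have $k\ge p/2$. If the method implements an algebraically stable method, then also $k\ge m$.*

*Proof.* If $2k\le p-1$, then (3.3) gives $\int_0^1\prod_{i=1}^k(t-c_i)^2dt=0$, which is false.

If $k\le m-1$, then Lemma 4 and $A^k=0$ give $b^TA^jW=0$ for all $j\ge0$. By (3.1), $\tilde b^T\tilde A^je=b^TA^je$, and this vanishes for $j\ge k$. The stability function is then a nonconstant polynomial. But algebraic stability implies A-stability [16, §IV.12]. ∎

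Lemma 5 proves Theorems 2 and 3 for bounded $p$. We may therefore assume
$$q:=\lfloor p/8\rfloor\ge64.$$
Put $M=\lfloor(m-1)/2\rfloor$, and let $\Pi$ be the space of polynomials of degree less than $2q$.

In the setting of Theorem 2 we may also assume $\bar b>0$. Indeed, if $\bar b_j=0$, semidefiniteness forces $\bar b_i\bar A_{ij}=0$ for all $i$, so the stages of weight zero can be deleted.

We now define spaces $Z_r$ of truncation errors, for $r\ge0$, and a limit $r_*$ on their index.

* **Stable case (Theorem 2).** Let $Z_r=\{\hat\varphi:\varphi[\bar A]=0\}$, independently of $r$, and $r_*=\infty$.
* **General case (Theorem 3).** Let $Z_r=\{\hat\varphi:\varphi[V]=0,\ \varphi\text{ has weight}<2q+r\}$ and $r_*=2q$.

**Lemma 6.** *In both cases:*

1. *$Z_r+cZ_r\subset Z_{r+1}$ and $AZ_r\subset Z_{r+1}+N_1$.*
2. *If $Vf\in\Pi$, then $Af(c)-(Vf)(c)\in Z_0+N_1$.*
3. *If $f\in\Pi$ and $f(c)\in Z_r+N_n$, with $r\le r_*$ and $n\le M$, then $f=0$.*

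*Proof.* Part 1 follows from (3.1), by considering $(\mathsf I1)\varphi$ and $\mathsf I\varphi$.

For part 2, the expression $\varphi=\mathsf I\varphi_f-\varphi_{Vf}$ has weight less than $2q$, and $\varphi[V]=0$. In the stable case, (3.3) and (3.4) give $\bar b^T\varphi[\bar A]^2=0$, so $\varphi[\bar A]=0$. Thus $\hat\varphi\in Z_0$ in both cases, and (3.1) applies.

For part 3, write $f(c)-\hat\varphi\in N_n$, with $\varphi$ as in the definition of $Z_r$. By (3.2) and Lemma 4,
$$b^T\big(f(c)-\hat\varphi\big)^2=0.$$
In the general case, $(\varphi_f-\varphi)^2$ has weight at most $8q-2$, so the left side equals $\int_0^1f^2$. In the stable case, (3.4) shows that it equals $b^Tf(c)^2=\int_0^1f^2$. Hence $f=0$. ∎

We will show that $\dim(Z_r+N_n)$ must grow with $r$ and $n$. Since this dimension is at most $k$, the lower bounds will follow.

### 3.2. Products of low precision errors

By (3.2), multiplication by a polynomial in $c$ may raise the weight by the degree of the polynomial. The next lemma uses the nonlinear perturbation conditions to remove this dependence on the degree, provided that the spaces $N_n$ grow slowly.

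**Lemma 7.** *Let $n,j\ge1$ and $n+j+1\le M$, and put $\delta=\dim N_{n+j+1}-\dim N_j$. Then $N_n$ has a subspace $N^\circ$ of codimension at most $2\delta$ such that*
$$g(c)N^\circ\subset N_{n+j}\qquad\text{for every polynomial }g.$$

*Proof.* Let $S=\mathbb Re+N_n$ and $T=\mathbb Re+N_j$. The span $ST$ of their products lies in $\mathbb Re+N_{n+j}$. These sums are direct, by Lemma 6(3).

We first apply the transform of [13] and [14, Lemma 3.6]. Among the pairs of subspaces with
$$e\in S'\subset S,\qquad T\subset T',\qquad S'T'\subset ST,\qquad \dim S'+\dim T'=\dim S+\dim T,$$
choose one with $\dim S'$ minimal. If $x\in T'$ has no zero entry, then $(S'\cap x^{-1}T',\,T'+xS')$ is another such pair. Minimality gives $xS'\subset T'$. These vectors $x$ span $T'$, because $e\in T'$. Hence $S'T'\subset T'$. Since $T'\subset ST$, we also have
$$\dim S-\dim S'=\dim T'-\dim T\le\delta.$$

The algebra $\mathcal H$ generated by $S'$ is spanned by the indicator vectors $1_G$ of the classes $G$ of a partition of $\{1,\dots,k\}$. Since $\mathcal HT'\subset T'$ and $e\in T'$,
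$$T'=\bigoplus_G1_GT',\qquad 1_G\in1_GT'.$$
The space $T'+cT'$ splits over the same classes and lies in $\mathbb Re+\mathbb Rc+N_{n+j+1}$. Its dimension therefore exceeds that of $T'$ by at most $\delta+1$. So all but at most $\delta+1$ of the summands $1_GT'$ are invariant under multiplication by $c$. Let $\mathcal D$ be the sum of the invariant ones.

Multiplication by $c$ is diagonalizable, so $\mathcal D$ is spanned by vectors $x$ with $cx=\lambda x$. Write such a vector as $x=\alpha e+x'$, with $x'\in N_{n+j}$. Then $\alpha(c-\lambda e)\in N_{n+j+1}$, and Lemma 6(3) gives $\alpha=0$. Thus $\mathcal D\subset N_{n+j}$.

Take $N^\circ=S\cap\mathcal D$. It lies in $N_n$, since $e\notin N_{n+j}$, and $g(c)N^\circ\subset\mathcal D$ for every $g$. Finally, $\mathcal D\cap\mathcal H$ has codimension at most $\delta+1$ in $\mathcal H\supset S'$. Therefore
$$\dim N^\circ\ge\dim S'-\delta-1\ge\dim N_n-2\delta.\qquad∎$$

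### 3.3. Growth forced by explicit evaluation

**Lemma 8.** *Let $\beta,\ell$ be positive integers with $\beta\ell\ge3q$ and $2\beta+2\ell\le q$. Let $r\ge0$, $n\ge1$, $r'=r+2\beta+2\ell\le r_*$ and $n+2\beta<n'\le M$. Suppose that $N_{n+2\beta}$ has a subspace $N^\circ$ of codimension at most $\rho$ such that $g(c)N^\circ\subset N_{n'-1}$ whenever $\deg g\le2\ell$. Then*
$$\Delta:=\dim(Z_{r'}+N_{n'})-\dim(Z_r+N_n)\ \ge\ q-2\beta\rho.$$

The proof divides the stages into $\beta$ consecutive groups. Up to errors, two integrations move a polynomial past one group. After $2\beta$ integrations no stages remain. Integration is injective, so the growth of the error spaces must account for all the dimensions lost.

*Proof.* Suppose that $\Delta+2\beta\rho<q$. For $0\le j\le2\beta$, put
$$X_j=Z_{r+j}+N_{n+j},\qquad X_j^\circ=Z_{r+j}+(N_{n+j}\cap N^\circ).$$
Then $\dim(X_j/X_j^\circ)\le\rho$. Also put
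$$X'=Z_{r'}+N_{n'},\qquad Y=X'+\{f(c):f\in\Pi\}.$$

The *leading index* of a vector is the position of its first nonzero entry, or $k+1$ for the zero vector. For a subspace $X$, let $\Lambda(X)$ be the set of leading indices of its nonzero vectors. It has $\dim X$ elements.

Call the indices in $\Lambda(Y)\setminus\Lambda(X_0^\circ)$ *marked*. Their number is at most $2q+\Delta+\rho\le3q\le\beta\ell$. Divide $\{1,\dots,k\}$ into consecutive, possibly empty, intervals $I_0,\dots,I_{\beta-1}$, each with at most $\ell$ marked indices. Let $\chi_i$ be the monic polynomial whose roots, all simple, are the values $c_a$ at the marked indices $a\in I_i$.

Let $E_i$ be the space of vectors that vanish on $I_0\cup\dots\cup I_{i-1}$. Thus $E_0=\mathbb R^k$, $E_\beta=0$ and $AE_i\subset E_i$. By Lemma 6 and (3.2), for $j'\ge1$ and $Vf\in\Pi$,

$$f(c)\in Z_j+N_{j'}+E_i\quad\Longrightarrow\quad(Vf)(c)\in Z_{j+1}+N_{j'+1}+E_i.\tag{3.5}$$

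*Step 1: multiples of $\chi_i$ pass the interval $I_i$.* Let $j<2\beta$, $\deg f\le q+2\beta-2$ and $f(c)\in X_j^\circ+E_i$. We claim that every multiple $g$ of $\chi_i$ with $\deg g\le2\ell$ satisfies

$$(gf)(c)\in Z_{r'-1}+N_{n'-1}+E_{i+1}.\tag{3.6}$$

Choose $x\in(f(c)+X_j^\circ)\cap E_i$ so that the leading index $a$ of $\chi_i(c)x$ is as large as possible. Note that $\chi_i(c)x\in Y\cap E_i$.

If $a\in I_i$, then $\chi_i(c_a)\neq0$, so $a$ is not marked. Some vector of $X_0^\circ$ then has leading index $a$. Subtracting a suitable multiple of it from $x$ increases the leading index of $\chi_i(c)x$, a contradiction.

Hence $\chi_i(c)x\in E_{i+1}$, and so $g(c)x\in E_{i+1}$. Since $g(c)X_j^\circ\subset Z_{r'-1}+N_{n'-1}$, this proves (3.6).

*Step 2: two integrations pass the interval $I_i$.* Suppose that $i<\beta$, $\deg f<q+2i$, and

$$f(c)\in X^\circ_{2i}+E_i,\qquad(Vf)(c)\in X^\circ_{2i+1}+E_i.\tag{3.7}$$

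By Hermite interpolation, choose $g$ of degree less than $2\ell$ with $g=0$ and $g'=1$ at the roots of $\chi_i$. Both $g$ and $1-g'$ are multiples of $\chi_i$. Integration by parts gives
$$V^2f=g\,Vf-V(gf)+V\big((1-g')Vf\big).$$
Step 1 applies to $g\,Vf$, $gf$ and $(1-g')Vf$, all of which have degree at most $2q-2$. By (3.5),

$$(V^2f)(c)\in X'+E_{i+1}.\tag{3.8}$$

*Step 3: counting dimensions.* Define
$$\Pi_i=\{f:\deg f<q+2i,\ f(c)\in X_{2i}+E_i\}.$$
Then $\dim\Pi_0=q$, while $\Pi_\beta=0$ by Lemma 6(3).

By (3.5), conditions (3.7) hold on a subspace of $\Pi_i$ of codimension at most $2\rho$. For $f$ in this subspace, (3.5) and (3.8) place $(V^2f)(c)$ in
$$(X_{2i+2}+E_i)\cap(X'+E_{i+1})=X_{2i+2}+E_{i+1}+(X'\cap E_i).$$
The codimension of $X_{2i+2}+E_{i+1}$ in this space is at most
$$\Delta_i:=\dim\frac{(X'\cap E_i)+E_{i+1}}{(X_0\cap E_i)+E_{i+1}}=|\Lambda(X')\cap I_i|-|\Lambda(X_0)\cap I_i|.$$
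Since $V^2$ is injective,
$$\dim\Pi_{i+1}\ge\dim\Pi_i-2\rho-\Delta_i.$$
The $\Delta_i$ sum to $\Delta$. Summing over $i$ gives $q\le2\beta\rho+\Delta$, a contradiction. ∎

### 3.4. Proofs of the lower bounds

We apply Lemma 8 repeatedly, starting from $(r,n)=(0,1)$, with three choices of parameters. Since $k\ge p/2$ covers bounded $m$, we may assume that $m$ is large.

**The term $m\sqrt p$ in Theorems 2 and 3.** Take $\beta=\ell=\lceil\sqrt{3q}\,\rceil$, which is allowed because $q\ge64$. By (3.2), Lemma 8 applies with $N^\circ=N_{n+2\beta}$, $\rho=0$ and $n'=n+4\beta+1$. Each application adds at least $q$ to the dimension. Hence
$$k\ge q\left\lfloor\frac{\min(M-1,r_*)}{4\beta+1}\right\rfloor.$$
In both theorems the numerator is at least a constant times $m$; in Theorem 3 this uses $m\le p$. The bound $k\ge p/2$ covers the case in which the floor is zero. Thus $k=\Omega(m\sqrt p)$.

**The term $p\log(m+1)$ in Theorem 2.** Take $\beta=13$ and $\ell=\lfloor q/4\rfloor$. Apply Lemma 7 with both indices equal to $n+26$, and put $n'=2n+53$. Lemma 8 then applies with
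$$\rho=2(\dim N_{n'}-\dim N_n).$$
In the stable case $Z_r$ does not depend on $r$, so $\Delta\le\dim N_{n'}-\dim N_n$. We obtain
$$\dim N_{2n+53}-\dim N_n\ge q/53\qquad\text{whenever }2n+53\le M.$$
Summing along $n=54\cdot2^i-53$ gives
$$k\ge\frac q{53}\left\lfloor\log_2\frac{M+53}{54}\right\rfloor.$$
Together with the previous bound, this proves Theorem 2. ∎

**The term $p\log m/\log\log m$ in Theorem 3.** Now $r$ may not exceed $2q$, so we use more groups and polynomials of lower degree. Let $R=\lceil2k/q\rceil+1$. Since $k\ge4q$,
$$Rq/4\le k<Rq/2.$$
It suffices to prove $R=\Omega(\log m/\log\log m)$. If $q<24R^2$, this follows from $m\le p$.

Otherwise take $\beta=12R$ and $\ell=\lfloor q/(2R)\rfloor$. Then $\beta\ell\ge3q$ and $2\beta+2\ell\le2q/R\le q$. In particular, $R$ applications of Lemma 8 keep $r\le2q$.

Given $n$, put $\nu=n+2\beta+1$ and
$$n'=(48R^2+1)\nu\le(11R)^3n.$$
The differences $\dim N_{(i+1)\nu}-\dim N_{i\nu}$, for $1\le i\le48R^2$, sum to at most $k$. One of them, call it $\delta$, is therefore less than $q/(96R)$.

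If $n'\le M$, apply Lemma 7 with indices $n+2\beta$ and $i\nu$. Lemma 8 then applies with $\rho=2\delta$ and gives
$$\Delta\ge q-48R\delta>q/2.$$
If $(11R)^{3R}\le M$, we could do this $R$ times and reach a dimension larger than $Rq/2>k$. Hence $(11R)^{3R}>M$, which gives the required bound on $R$. This proves Theorem 3. ∎

## 4. Efficient corrections for the Gauss methods

Let $(\bar A,\bar b)$ now be the $s$-stage Gauss method, with nodes $\bar c$ and $\bar C=\operatorname{diag}(\bar c)$. We first construct explicit coefficients that reproduce all short products of $\bar A$ and $\bar C$. We then use them in a correction sweep.

### 4.1. An explicit substitute for the Gauss coefficients

A *word* $w(X,Y)$ is a product, possibly empty, of factors $X$ and $Y$. Its length is the number of factors.

**Lemma 9.** *Let $\mu$ be an integer with $1\le\mu\le\sqrt s$. For some $D=s+O((\mu s)^{2/3})$, there are real matrices $L,\Gamma\in\mathbb R^{D\times D}$, $P\in\mathbb R^{D\times s}$ and $Q\in\mathbb R^{s\times D}$ such that $L$ is strictly lower triangular, $\Gamma$ is diagonal with every Gauss node on its diagonal, and*

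$$Q\,w(L,\Gamma)\,P=w(\bar A,\bar C)\qquad\text{for every word of length at most }\mu.\tag{4.1}$$

*Proof.* Identify $\mathbb R^s$ with the polynomials of degree less than $s$, through their values at the nodes. Put
$$a=\lceil(\mu s)^{1/3}\rceil\ge\mu,\qquad a'=\lceil s/a\rceil.$$
Split $\mathbb R^s=U_1\oplus U_2\oplus U_3$, where

* $U_1$ is spanned by the $t^\nu$ with $\nu<\min(a,s-\mu)$;
* $U_2$ is spanned by the $t^\nu$ with $a\le\nu<s-\mu$;
* $U_3$ is spanned by the shifted Legendre polynomials of degrees $s-\mu,\dots,s-1$.

It suffices to obtain (4.1) on each summand and take the direct sum of the three pairs $(L,\Gamma)$.

*A building block.* Fix a polynomial $x$ and positive integers $n_1,n_2$. Take a space with basis $\langle i,j\rangle$, where $0\le i<n_1$ and $0\le j<n_2$. The symbol $\langle i,j\rangle$ represents $V^j(t^ix)$. Repeated integration by parts gives
$$t\,V^jf=V^j(tf)+jV^{j+1}f.$$
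Accordingly, define
$$L\langle i,j\rangle=\langle i,j+1\rangle,\qquad
\Gamma\langle i,j\rangle=\langle i+1,j\rangle+j\langle i,j+1\rangle,\qquad
Q\langle i,j\rangle=\big(V^j(t^ix)\big)(\bar c).$$
At the boundary, set
$$\langle i,n_2\rangle=0,\qquad\langle n_1,j\rangle=-\sum_{i<n_1}\omega_{ji}\langle i,j\rangle.$$
We choose the $n_2$ polynomials $t^{n_1}+\sum_i\omega_{ji}t^i$ so that together they have $n_1n_2$ distinct real roots.

With blocks indexed by $j$, the matrix $\Gamma$ is block lower triangular, and its diagonal blocks are the companion matrices of these polynomials. It therefore has a basis of real eigenvectors. Those that belong to the blocks $j,j+1,\dots$ span the same space as the symbols with second index at least $j$. In this basis, ordered by block, $\Gamma$ is diagonal and $L$ is strictly lower triangular.

Suppose that $\deg f<s-\mu$ and

$$f=\sum_{i<n_1-\mu,\ j<n_2-\mu}\alpha_{ij}V^j(t^ix).\tag{4.2}$$

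Put $Pf=\sum\alpha_{ij}\langle i,j\rangle$. A word of length at most $\mu$ applied to $Pf$ never uses the boundary rules, so
$$Q\,w(L,\Gamma)Pf=\big(w(V,t)f\big)(\bar c)=w(\bar A,\bar C)f(\bar c).$$
The last equality holds because all intermediate polynomials have degree less than $s$, and $\bar A$ integrates these exactly. For $U_1$ and $U_2$, it remains to represent each basis monomial in the form (4.2).

*The space $U_1$.* Take $x=1$, $n_1=a+\mu$ and $n_2=1+\mu$. This block has size $O(a^2)$.

*The space $U_2$.* Take
$$x=\sum_{l=0}^{a-1}t^{la'},\qquad n_1=a+\mu,\qquad n_2=a+a'+\mu.$$
Given $a\le\nu<s$, write $\nu=l_0a'+r$ with $0\le l_0<a$ and $a\le r<a+a'$. For any coefficients $\alpha_i$,
$$\sum_{i<a}\alpha_iV^{r-i}(t^ix)=\sum_{l<a}\frac{(la')!}{(la'+r)!}\,\pi(la')\,t^{la'+r},
\qquad\pi(z)=\sum_{i<a}\alpha_i(z+1)\cdots(z+i).$$
The polynomial $\pi$ can be any polynomial of degree less than $a$. By interpolation at the points $la'$, we can make the right side equal to $t^\nu$. This gives (4.2).

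The block has size
$$n_1n_2=aa'+\mu a'+(a+\mu)^2=s+O(a^2).$$
This size is at least $s$, so we can include all the Gauss nodes among its eigenvalues. We keep the block even if $U_2=0$.

*The space $U_3$.* In the orthonormal Legendre basis, $\bar A$ is tridiagonal [16, §IV.5] and $\bar C$ is symmetric tridiagonal. Both facts follow from the Legendre recurrences, since the polynomial of degree $s$ vanishes at the nodes. On $U_3$, a word of length at most $\mu$ is therefore unchanged if $\bar A,\bar C$ are replaced by their trailing principal submatrices $A',C'$ of order $\min(2\mu,s)$.

Take $\mu+1$ copies of the space on which $A'$ and $C'$ act. Let $\Gamma$ act as $C'$ on each copy. Let $L$ map each copy into the next by $A'$, and the last copy to zero. Let $P$ insert a vector in the first copy, and let $Q$ add the copies. Then (4.1) holds on $U_3$. Diagonalizing the symmetric matrix $C'$ in each copy gives the required form. This block has size $O(\mu^2)=O(a^2)$. ∎

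### 4.2. The correction sweep

For stage derivatives $K=(K_1,\dots,K_s)$, let $y_K(t)$ be the polynomial of degree at most $s$ with $y_K(0)=u$ and $y_K'(\bar c_i)=hK_i$. Write $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_D)$. The method has three parts.

1. Solve the Gauss equations in low precision:
$$K_i=F(y_K(\bar c_i))+\eta_i,\qquad i=1,\dots,s.$$
2. Repeat the following high precision sweep a fixed number of times:
$$
\begin{aligned}
d_i&=F(y_K(\bar c_i))-K_i,&&i=1,\dots,s,\\
v_\alpha&=(Pd)_\alpha+F\big(y_K(\gamma_\alpha)+h(Lv)_\alpha\big)-F\big(y_K(\gamma_\alpha)\big),&&\alpha=1,\dots,D,\\
K&\leftarrow K+Qv.
\end{aligned}\tag{4.3}
$$
3. Set $u^+=u+h\sum_i\bar b_iF(y_K(\bar c_i))$.

The sweep is explicit because $L$ is strictly lower triangular. It uses at most $2D$ evaluations, since the Gauss nodes are among the $\gamma_\alpha$. Every argument of $F$ in parts 2 and 3 is $u$ plus $h$ times a fixed linear combination of values already computed. This is therefore a mixed precision method of the form (1.1).

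Let $K^*$ solve the unperturbed Gauss equations. If $\eta=0$, then $K=K^*$, $d=0$ and $v=0$. So the method implements the Gauss method.

**Lemma 10.** *For small $h$ and $\theta=\|K-K^*\|\le1$, one sweep gives*
$$\|K^{\rm new}-K^*\|=O\big(h^{\mu+1}\theta+h^2\theta^2\big).$$

*Proof.* Put $\zeta=K^*-K$ and $J(t)=F'(y_{K^*}(t))$. Let $J(\Gamma)$ and $J(\bar C)$ be the block diagonal matrices of the values of $J$ at the respective nodes. From (4.3), $d$ and $v$ are $O(\theta)$. Also $y_K-y_{K^*}=O(h\theta)$ at all the nodes. Taylor expansion gives

$$d=\big(I-hJ(\bar C)\bar A\big)\zeta+O(h^2\theta^2),\qquad
\big(I-hJ(\Gamma)L\big)v=Pd+O(h^2\theta^2).\tag{4.4}$$

We have $y_{K^*}=u+hV\mathcal I F(y_{K^*})$, where $\mathcal I$ is interpolation at the Gauss nodes. Interpolation does not raise the degree of a polynomial. By induction, the coefficient of $h^n$ in $y_{K^*}(t)$ is a polynomial of degree at most $n$. The same then holds for $J(t)$.

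Consequently, the coefficient of $h^n$ in $(I-hJ(\Gamma)L)^{-1}$ is a sum of terms $w(L,\Gamma)\otimes B$. Here $w$ has length at most $n$, and $B$ is a product of matrix coefficients of $J$. The same sum, with $\bar A,\bar C$ in place of $L,\Gamma$, is the coefficient of $h^n$ in $(I-hJ(\bar C)\bar A)^{-1}$. By (4.1),
$$Q\big(I-hJ(\Gamma)L\big)^{-1}P=\big(I-hJ(\bar C)\bar A\big)^{-1}+O(h^{\mu+1}).$$
Combining this with (4.4) gives $Qv=\zeta+O(h^{\mu+1}\theta+h^2\theta^2)$. ∎

*Proof of Theorem 1.* If $\theta=O(\epsilon h^{n-1})$ before part 3, then
$$u^+(\eta)-u^+(0)=O(h^2\theta)=O(\epsilon h^{n+1}),$$
so the perturbation order is $n$. The low precision solve gives $n=1$. By Lemma 10, each sweep replaces $n$ by
$$\min(2n+1,\ n+\mu+1).$$

Choose $\mu=\min(m,\lfloor\sqrt s\rfloor)$. If $m\le\sqrt s$, the orders are $1,3,7,\dots$ until they reach $m$. This takes $\lceil\log_2(m+1)\rceil-1$ sweeps, so
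$$k\le s+2D\big(\lceil\log_2(m+1)\rceil-1\big),\qquad D=s+O((ms)^{2/3}).$$
This is the second bound of the theorem, and it implies the first.

If $m>\sqrt s$, each sweep either doubles $n+1$ or increases $n$ by $\mu+1>\sqrt s$. Hence $O(\log(m+1)+m/\sqrt s)$ sweeps suffice. Each costs $2D=O(s)$ evaluations, which gives the first bound. ∎

**Remark.** The logarithm comes from the terms that are nonlinear in $\epsilon$. For $\mu\le\sqrt s$, a single sweep already gives a local perturbation error $O(\epsilon h^{\mu+3}+\epsilon^2h^4)$, with $3s+O((\mu s)^{2/3})$ high precision evaluations.

## 5. Conclusions

For algebraically stable methods of order $p$ under nonsmooth perturbations, the least number of explicit high precision evaluations that gives perturbation order $m$ is $\Theta(p\log(m+1)+m\sqrt p)$. The Gauss methods attain this with the sweeps (4.3). Grant's corrections are exactly optimal for the implicit midpoint rule. For fixed $m$ and many Gauss stages, their cost of $m$ evaluations per stage can be reduced to about $2\log_2m$, and a constant multiple of $\log m$ is necessary.

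These results concern orders as $h\to0$. We have not bounded the coefficients of the new methods or their amplification of errors on stiff problems, and we make no claim about running times. Corrections that use Jacobians or other problem-dependent matrices, such as those of [4], lie outside the form (1.1). We do not know whether the factor $\log\log m$ in Theorem 3 can be removed.

## References

1. Z. J. Grant, *Perturbed Runge–Kutta methods for mixed precision applications*, arXiv:2012.13055.
2. B. Burnett, S. Gottlieb and Z. J. Grant, *Stability analysis and performance evaluation of mixed-precision Runge–Kutta methods*, arXiv:2212.11849.
3. I. Dravins, M. Koch, V. Griehl and K. Kormann, *Performance evaluation of mixed-precision Runge–Kutta methods for the solution of partial differential equations*, arXiv:2412.16638.
4. J. Driscoll, S. Gottlieb, Z. J. Grant, C. Herrera, T. S. Kakumanu, M. H. Sawicki and M. Stephens, *Stable corrections for perturbed diagonally implicit Runge–Kutta methods*, arXiv:2603.24451.
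5. J. Driscoll, S. Gottlieb, Z. J. Grant, C. Herrera, T. S. Kakumanu and M. Stephens, *Smooth perturbations of diagonally implicit Runge–Kutta methods*, arXiv:2604.14479.
6. M. Croci and G. Rosilho de Souza, *Mixed-precision explicit stabilized Runge–Kutta methods for single- and multi-scale differential equations*, arXiv:2109.12153.
7. A. Dutt, L. Greengard and V. Rokhlin, *Spectral deferred correction methods for ordinary differential equations*, BIT 40 (2000).
8. A. Christlieb, B. Ong and J.-M. Qiu, *Integral deferred correction methods constructed with high order Runge–Kutta integrators*, Math. Comp. 79 (2010).
9. E. Bronasco, J. Fregin, D. Ruprecht and G. Vilmart, *Order jumps in spectral deferred corrections*, arXiv:2604.03013.
10. R. P. Brent and H. T. Kung, *Fast algorithms for manipulating formal power series*, J. ACM 25 (1978).
11. J. C. Butcher, *On the attainable order of Runge–Kutta methods*, Math. Comp. 19 (1965).
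12. A. Biswas, D. Ketcheson, B. Seibold and D. Shirokoff, *Algebraic structure of the weak stage order conditions for Runge–Kutta methods*, arXiv:2204.03603.
13. X.-D. Hou, K. H. Leung and Q. Xiang, *A generalization of an addition theorem of Kneser*, J. Number Theory 97 (2002).
14. D. Mirandola and G. Zémor, *Critical pairs for the Product Singleton Bound*, arXiv:1501.06419.
15. E. Hairer, S. P. Nørsett and G. Wanner, *Solving Ordinary Differential Equations I*, 2nd ed., Springer, 1993.
16. E. Hairer and G. Wanner, *Solving Ordinary Differential Equations II*, 2nd ed., Springer, 1996.
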